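\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{numbers,open={[},close={]}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\operatorname{Cost}}
\newcommand{\bud}{\operatorname{Budget}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A 1.105-Approximation for Large Consensus Clustering Instances\\ by Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ partitions of a set $V$, consensus clustering asks for one partition with the fewest pairwise disagreements against them. Cordner and Kollios studied algorithms that use a random sample of $R$ input partitions, and gave a bound for Pivot that tends to $11/7$ as $R$ grows. The best ratio in the literature is now $1.21+\eps$, due to Azgor et al.

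We give an algorithm that reads $R$ sampled partitions, runs in $O(|V|)$ time for fixed $R$, and has expected ratio $1.1049\,\sqrt R/(\sqrt R-1)$. A sample of constant size therefore gives a $1.105$-approximation, however large $k$ is. The algorithm solves no linear program. It keeps a list of clusterings and improves them by local search, under a potential that rewards them for differing from one another.
\end{abstract}

\section{Introduction}

This paper concerns the consensus clustering problem, also called clustering aggregation or median partition. Several clusterings of one ground set $V$ are given, perhaps from different runs of a heuristic, and we must summarize them by a single clustering. We pay one unit for each input and each pair of objects that is together in exactly one of that input and our answer.

The problem is a special case of weighted correlation clustering. Ailon et al.~\cite{acn} showed that the better of their Pivot algorithm and a random input is an $11/7$-approximation, and obtained $4/3$ by linear programming. Cordner and Kollios~\cite{ck} considered instances with too many inputs to use them all. For Pivot on $R$ sampled inputs their main theorem gives the ratio $(6/7)g(R)+5/7$, where $g(R)\ge1$ measures the sampling error. Recently Azgor et al.~\cite{azgor} reached $1.21+\eps$ in expected linear time.

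We prove that $R\ge2$ sampled inputs suffice for the expected ratio
\[
1.1049\cdot\frac{\sqrt R}{\sqrt R-1}
\]
in $O_R(|V|)$ time (Theorem~\ref{thm:main}). This is below $11/7$ for $R\ge12$, below $1.21$ for $R\ge133$, and below $1.105$ once $R$ exceeds an absolute constant. The hidden factor in the running time is very large, so the result is a theoretical one.

In Section~\ref{sec:sparse} we show that an instance with few inputs can be replaced by one that lives on a graph of bounded degree. Section~\ref{sec:ls} presents the local search and its analysis. The analysis cuts $V$ into small regions and copies an optimal clustering into one region at a time. The loss comes from the region boundaries, which we control by mixing two kinds of random regions. Section~\ref{sec:sampling} handles the sampling.

\subsection{Related Work}

\subsubsection{Correlation Clustering}
The problem is due to Bansal et al.~\cite{bbc}. Its recent algorithms round the cluster LP of Cao et al.~\cite{cao}; for example, Garc\'ia-Soriano and Schohn~\cite{gs} obtain $1.387$ this way. Several such algorithms begin with a preclustering into atoms~\cite{clln}. Our reduction in Section~\ref{sec:sparse} has the same purpose, but builds its atoms from the input clusters.

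\subsubsection{Local Search}
The closest earlier algorithm is that of Cohen-Addad et al.~\cite{comb}, which achieves $1.847$ for correlation clustering. It inserts one cluster at a time, and reweights the pairs between searches to push each solution away from the previous ones. We borrow both the comparison with pieces of an optimal solution and the idea of reweighting. Our moves insert many clusters at once, and our weights come from a single potential. Searching on a potential other than the objective is known as non-oblivious local search~\cite{kmsv}. Exponential clocks, which we use in the analysis, are a standard tool for random partitions~\cite{bns}.

\subsubsection{Consensus Clustering}
The problem is APX-hard already for three inputs~\cite{bddj}. Van Zuylen and Williamson~\cite{vzw} derandomized the $4/3$-approximation. Our last step, comparing the computed solution with an input clustering, is taken from Ailon et al.~\cite{acn}. Azgor et al.~\cite[Lemma~2.5]{azgor} proved that sampling $R\ge25$ inputs adds at most $5/\sqrt R$ to any ratio in $[1,2]$. Our Lemma~\ref{lem:sampling} is their argument with a sharper estimate.

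\section{Weighted Correlation Clustering}

Let $n=|V|$. Each of the $k$ inputs is given as an array of labels in $\{1,\dots,n\}$, and we work on a word RAM. For a pair $e$ of distinct vertices, let $w_e$ be the fraction of inputs that join $e$, and put
\[
d_e=1-w_e,\qquad \sigma_e=2w_e-1 .
\]
The distances $d$ satisfy the triangle inequality. We identify a clustering $C$ with the set of pairs it joins, and write $\sigma(C)=\sum_{e\in C}\sigma_e$. The average number of disagreements between $C$ and an input is
\[
\cost(C)=\sum_{e\in C}d_e+\sum_{e\notin C}w_e=\sum_e w_e-\sigma(C).
\]
Its minimum is $\OPT$. A pair joined by exactly one of $C$ and $C'$ costs them $1$ in total, so $|C\triangle C'|\le\cost(C)+\cost(C')$. We write $x_+=\max\{x,0\}$.

\subsection{The Input Clusterings as Solutions}

Define
\[
S=\sum_e w_ed_e,\qquad \Delta(C)=\sum_{e\in C}d_e^2+\sum_{e\notin C}w_e^2 .
\]
Then $\cost(C)=S+\Delta(C)$, while the average cost of an input is $2S$. This gives the following.

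\begin{lemma}\label{lem:input}
If $O$ is optimal, the cheapest input costs at most $2\,\OPT-2\Delta(O)$.
\end{lemma}

It remains to find an algorithm that does well when $\Delta(O)$ is small.

\section{Runtime Improvements}\label{sec:sparse}

Suppose that $V$ is partitioned into \emph{atoms}, and that a graph is given on the atoms. A clustering is \emph{local} if each of its clusters is a union of atoms that are pairwise within distance $2$ in this graph. We call the instance \emph{$B$-sparse} if the graph has maximum degree at most $B$ and the following hold.
\begin{enumerate}
\item The weight $w_{uv}$ depends only on the atoms of $u$ and $v$. It is positive exactly when these atoms are equal or adjacent, and it equals $1$ only if they are equal.
\item Some optimal clustering is local.
\end{enumerate}

\begin{lemma}\label{lem:sparse}
Fix $k$ and $0<\eps\le1/2$. In $O_{k,\eps}(n)$ time we can turn any instance into a $B$-sparse instance on $V$ with $k$ inputs, where $B=B(k,\eps)$. Every $\alpha$-approximation for the new instance is an $\alpha(1+5\eps)$-approximation for the old one.
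\end{lemma}

\begin{proof}
\emph{Construction.} Clusters from different inputs are regarded as distinct. Let $\eta=\eps^5/(3k^3)$, and call input clusters $A,A'$ \emph{linked} if $|A\cap A'|\ge\eta\max\{|A|,|A'|\}$. Each cluster is linked to at most $k/\eta$ clusters, itself included.

Among the $k$ input clusters containing $v$, take those that are linked to more than $k/2$ of these $k$ clusters. If we have taken more than $k/2$, they form the \emph{type} $\tau(v)$; otherwise $\tau(v)=\emptyset$. To form the new instance, remove $v$ from each input cluster outside $\tau(v)$ and make it a singleton in that input. Marking the new instance with stars, we have $w^*_{uv}=|\tau(u)\cap\tau(v)|/k\le w_{uv}$.

The vertices of each nonempty type form an atom, and each vertex of empty type is an atom by itself. Two atoms are adjacent if their types intersect. Any two clusters in a type are linked to a common cluster. So an input cluster belongs to at most $2^{(k/\eta)^2}$ types, and we can take $B=k2^{(k/\eta)^2}$. All intersection sizes and types can be found by radix sorting.

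\emph{Sparsity.} Property 1 is immediate. Suppose that a clustering separates two vertices $u,v$ of one atom. Moving $u$ to the cluster of $v$, and moving $v$ to the cluster of $u$, have gains that sum to $2\sigma^*_{uv}>0$. So an optimal clustering keeps atoms whole. Next, a vertex $u$ of an optimal cluster $K$ has $\sum_{v\in K\setminus\{u\}}\sigma^*_{uv}\ge0$. Hence more than half of $K$ lies in the atom of $u$ or in atoms adjacent to it. Any two such halves meet, which proves Property 2.

\emph{Approximation.} Let $O$ be optimal for the old instance. Its cost is the sum, over its clusters $K$, of
\[
c_K=\frac1{2k}\sum_A|A\cap K|\,|A\triangle K|,
\]
where $A$ ranges over the input clusters. Fix $K$, and call $A$ \emph{good} if $|A\cap K|\ge\eps|A\cup K|$. There are at most $k/\eps$ good clusters, each of size at most $|K|/\eps$. Any other cluster has $|A\cap K|\le2\eps|A\triangle K|$. Define $\sigma'$ on the pairs of $K$ like $\sigma$, but counting only good clusters. Replacing $\sigma$ by $\sigma'$ lowers the sum over these pairs by at most
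\[
\frac1k\sum_{A\text{ not good}}|A\cap K|^2\le4\eps c_K .
\]

Let $Z$ be the set of vertices of $K$ that lie in two good clusters that are not linked. Two such clusters share fewer than $\eta|K|/\eps$ vertices, so $|Z|\le k^2\eta|K|/(2\eps^3)$. If $Z\ne\emptyset$, one of the two misses at least a third of $K$, and then $c_K\ge\eps|K|^2/(6k)$. So making the vertices of $Z$ singletons loses at most $|Z||K|\le\eps c_K$. We also make a singleton of every vertex in at most $k/2$ good clusters. This loses nothing, since its pairs have $\sigma'\le0$. For each remaining vertex $v$, every good cluster containing $v$ is in $\tau(v)$. Thus $\sigma^*\ge\sigma'$ on the remaining pairs.

We conclude that $\max_C\sigma^*(C)\ge\sigma(O)-5\eps\,\OPT$. Since $w^*\le w$, it follows that $\OPT^*\le(1+5\eps)\OPT$, and that every $C$ satisfies
\[
\cost(C)-\OPT\le\cost^*(C)-\OPT^*+5\eps\,\OPT .
\]
These two bounds give the claim.
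\end{proof}

\section{Local Search for Consensus Clustering}\label{sec:ls}

Until Theorem~\ref{thm:full} the instance is $B$-sparse, and $O$ is a local optimal clustering. We fix a small $\eps>0$, and set
\[
N=\lceil1/\eps\rceil,\qquad \ell=\lceil\eps^{-1}\ln(1/\eps)\rceil,\qquad h=4\ell+2,\qquad \Gamma=15/64 .
\]
Our goal is a clustering of cost at most $(1+O(\eps))\OPT+\Gamma\Delta(O)$.

\subsection{The Algorithm}

We keep local clusterings $L_1,\dots,L_N$. Each starts as the partition into atoms. Let $y_e$ be the fraction of them that join $e$. We increase the potential
\[
\Pi=N\sum_e\big[(1.205\,\sigma_e+0.061)\,y_e-0.075\,y_e^2\big].
\]
Define
\[
g_e=1.205\,\sigma_e+0.061-0.15\,y_e,\qquad\text{so that }|g_e|\le1.3 .
\]
If one clustering changes on $e$, then $\Pi$ changes by $\pm g_e-0.075/N$. The sign is positive when $e$ becomes joined.

A \emph{move} on $L_j$ centered at an atom takes a set $T$ of atoms within distance $h$ of the center. It removes $T$ from the clusters of $L_j$, and adds an arbitrary local clustering of $T$. For each $j$ and each center we find the best move by enumeration; the empty move has gain $0$. Let $G_j$ be the sum of these best gains over all centers. We stop when $\frac1N\sum_jG_j\le\eps S$.

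Otherwise we use a fixed coloring of the atoms, with $O_{B,\eps}(1)$ colors, in which atoms of one color are more than $2h+4$ apart. Moves on one $L_j$ with centers of one color change disjoint sets of pairs, so their gains add. We choose the index and color with the largest total gain, apply those moves, and repeat.

\begin{lemma}\label{lem:time}
The search stops after $O_{k,B,\eps}(n)$ time.
\end{lemma}

\begin{proof}
A round takes linear time, since each move involves a bounded number of atoms. The term of a pair with $w_e\in\{0,1\}$ is at its maximum from the start. Every other pair has $w_ed_e\ge1/(2k)$, so there are at most $2kS$ of them. Thus $\Pi$ can rise by at most $2.6\,kNS$ in total. If $S=0$ we stop at once. Otherwise each round gains $\Omega_{B,\eps}(S)$, and the number of rounds is bounded.
\end{proof}

\subsection{Cells and Regions}

Fix one of the final clusterings, $L=L_j$. A \emph{cell} is a nonempty set $I=K\cap M$, where $K$ is a cluster of $O$ and $M$ is a cluster of $L$. The pairs between two distinct cells form a \emph{block}. A block lies in $O\setminus L$, in $L\setminus O$, or outside $O\cup L$. Bars will denote averages over a block.

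Partition the cells into \emph{regions}, each lying within distance $h$ of any one of its atoms. For each region $T$, consider the move that inserts the restriction of $O$ to $T$. A pair of $O\setminus L$ becomes joined in one of these moves if its ends share a region, and in none otherwise. A pair of $L\setminus O$ is cut by one move if its ends share a region, and by two otherwise. No other pair changes. The moves have distinct centers, so their gains sum to at most $G_j$. If the partition is random and separates $e$ with probability $D_e$, we get
\begin{equation}\label{eq:moves}
\sum_{e\in O\setminus L}(1-D_e)g_e-\sum_{e\in L\setminus O}(1+D_e)g_e\le G_j+\frac{0.15}{N}\,|O\triangle L| .
\end{equation}
We use two random partitions. Neither is computed by the algorithm.

\subsubsection{Regions from an Input}

Choose a random input and, independently, a random vertex of each cell. Put two cells in one region when the input joins their chosen vertices. The atoms of a region are within distance $5\le h$ of one another. A block is separated with probability $\bar d$.

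\subsubsection{Regions from Clocks}

Consider the bipartite graph whose nodes are the clusters of $O$ and of $L$, and whose edges are the cells. Give the cells independent uniform values $U_I\in(0,1)$. Each cluster of $O$ \emph{picks} its cell with the smallest value of $-\ln(1-U_I)/|I|$. Each cluster of $L$ picks its cell with the smallest value of $-\ln(U_I)/|I|$. Both are exponential races, run in opposite directions so that a cell is seldom picked twice.

For a cell $I=K\cap M$, write
\[
X=K\setminus I,\qquad Y=M\setminus I,\qquad a=\frac{|X|}{|I|},\qquad b=\frac{|Y|}{|I|},\qquad z_I=\frac{a+b}2 .
\]
Given $U_I=t$, the clusters $K$ and $M$ pick $I$ independently, with probabilities $(1-t)^a$ and $t^b$. So $I$ is picked by neither with probability
\[
p_I=\int_0^1\big(1-(1-t)^a\big)\big(1-t^b\big)\,dt .
\]
Let $q_I=\max\{p_I,8/15\}$.

\begin{lemma}\label{lem:beta}
If $z_I>0$, then $\dfrac{p_I}{z_I}\le\dfrac{1-p_I}2$ and $\dfrac{p_I}{z_I}\le\dfrac38-\dfrac{45}{128}\,q_I$.
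\end{lemma}

\begin{proof}
Drop the subscripts, and write $a=z+c$, $b=z-c$, $\xi=-\ln(1-t)$ and $\zeta=-\ln t$. The average of the integrand at $t$ and at $1-t$ is
\[
1-e^{-z\xi}\cosh(c\xi)-e^{-z\zeta}\cosh(c\zeta)+e^{-z(\xi+\zeta)}\cosh\big(c(\xi-\zeta)\big).
\]
Since $|\xi-\zeta|\le\max\{\xi,\zeta\}$, this is largest at $c=0$. There the integral is $\frac{z-1}{z+1}+\big[(2z+1)\binom{2z}{z}\big]^{-1}$. The Chu--Vandermonde identity gives $\binom{2z}z=\sum_{i\ge0}\binom zi^2\ge1+z^2$ for real $z\ge0$. Therefore
\begin{equation}\label{eq:p}
p\le\frac{z-1}{z+1}+\frac1{(2z+1)(1+z^2)}=\frac{z^2(2z^2-z+1)}{2z^4+3z^3+3z^2+3z+1}.
\end{equation}
Cross-multiplying shows that the right side is at most $z/(z+2)$, which is the first claim. It is also at most $3z/16$, because
\[
24\,(6z^4-23z^3+25z^2-7z+3)=(12z^2-23z+2)^2+(23z^2-76z+68)>0 .
\]
This is the second claim when $p\le8/15$. If $p>8/15$, then $z>2.8$, and we need $(128+45z)p\le48z$. By \eqref{eq:p} it is enough that
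\[
\frac{z+1}{2z+1}\cdot\frac{128+45z}{1+z^2}\le3z^2-35z+128 .
\]
For $z\ge2.8$ the left side is below $18$, and the right side is always above $25$.
\end{proof}

Suppose that $X$ and $Y$ are nonempty. Let $I'=K\cap M'$ be a cell in $X$, and let $I''=K''\cap M$ be a cell in $Y$. The \emph{opposite} of the triple $(I,I',I'')$ is $J=K''\cap M'$. If $J$ is empty, set $p_J=q_J=1$. Put
\[
Q=p_I\,q_J,\qquad \bar Q_I=\EE[Q].
\]
Here and in Lemma~\ref{lem:cell}, $I'$ and $I''$ are drawn independently, with probabilities proportional to their sizes. If $X$ or $Y$ is empty, then $p_I=0$ and we set $\bar Q_I=0$.

Call $I$ \emph{loose} if no path of at most three picked cells connects $K$ to $M$.

\begin{lemma}\label{lem:loose}
$\PP(I\text{ is loose})\le\bar Q_I$.
\end{lemma}

\begin{proof}
The winner of an exponential race is independent of the winning time. So $K$ picks $I'$ and $M$ picks $I''$ with probability $p_I|I'||I''|/(|X||Y|)$. In that case $I$ is loose only if $J$ is empty or unpicked.

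Suppose that $J$ is nonempty, and condition on the values of all cells of $K\cup M$ other than $I'$ and $I''$. The event that $K$ picks $I'$ and $M$ picks $I''$ now has the form $\{U_{I'}<t',\ U_{I''}>t''\}$. Whether $J$ is unpicked depends on the cells of $K''$ and $M'$, and we have conditioned on none of these. An unpicked $J$ stays unpicked when $U_{I'}$ rises or $U_{I''}$ falls. So the conditional probability that $J$ is unpicked is at most $p_J\le q_J$.
\end{proof}

The picked cells may form large components, so we thin them. First cancel each pick independently with probability $\eps$. Then cancel the pick of every node from which the surviving picks lead through more than $\ell$ distinct nodes. Given the values $U_I$, each pick is cancelled with probability at most $\eps+(1-\eps)^\ell\le2\eps$. In what remains, the walks from any two nodes of a component meet, so the nodes are within distance $2\ell$. The atoms of the component are therefore within distance $h$ of one another.

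Each component defines a region. A cell $I=K\cap M$ goes to the region of $M$ with probability $\pi_I=|Y|/(|X|+|Y|)$, and to the region of $K$ otherwise. (If $K=M=I$, the cell forms a region by itself.) Define
\[
\nu^O_I=\pi_I\bar Q_I,\qquad \nu^L_I=(1-\pi_I)\bar Q_I,
\]
with both equal to $0$ when $\bar Q_I=0$. By Lemma~\ref{lem:loose}, $I$ is outside the region of $K$ with probability at most $\nu_I^O+6\eps$. It is outside the region of $M$ with probability at most $\nu_I^L+6\eps$. So a block between $I$ and $I'$ is separated with a probability within $12\eps$ of some $\theta\in[0,1]$ such that
\begin{equation}\label{eq:theta}
\theta\le\nu^O_I+\nu^O_{I'}\quad\text{for a block in }O\setminus L,\qquad
\theta\le\nu^L_I+\nu^L_{I'}\quad\text{for a block in }L\setminus O .
\end{equation}

\subsubsection{Mixing the Two Partitions}

Use the first partition with probability $0.72$ and the second with probability $0.28$. For the pairs of a block, redefine
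\[
D_e=0.72\,\bar d+0.28\,\theta .
\]
We have $\cost(L)-\OPT=\sigma(O\setminus L)-\sigma(L\setminus O)$ and $0.15/N+0.28\cdot12\eps\cdot1.3\le5\eps$. So \eqref{eq:moves} gives
\begin{equation}\label{eq:loss}
\cost(L)-\OPT\le W+G_j+5\eps\,|O\triangle L|,
\end{equation}
where
\[
W=\sum_{e\in O\setminus L}\big[\sigma_e-(1-D_e)g_e\big]+\sum_{e\in L\setminus O}\big[(1+D_e)g_e-\sigma_e\big].
\]

\subsection{Charging the Blocks}

We now share out $\Gamma\Delta(O)$ among $L_1,\dots,L_N$. Let $w_0=0.04/\Gamma$, and define
\[
H(w)=\Gamma w^2-\Gamma(w-w_0)_+^2=\max_{0\le\Lambda\le0.08}\Big(\Lambda w-\frac{16}{15}\Lambda^2\Big)\qquad(0\le w\le1).
\]
Set
\[
\bud(L)=\sum_{e\in O\setminus L}\frac{\Gamma d_e^2}{1-y_e}+\sum_{e\in L\setminus O}\frac{\Gamma(w_e-w_0)_+^2}{y_e}+\sum_{e\notin O}H(w_e).
\]
A fraction $y_e$ of the clusterings join $e$, so
\begin{equation}\label{eq:budget}
\frac1N\sum_j\bud(L_j)\le\Gamma\Delta(O).
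\end{equation}
We will show that $W\le\bud(L)$. We begin with the blocks of $O\triangle L$. Define
\[
\phi(\sigma)=0.005+0.375\,(\sigma-0.47)^2,\qquad \gamma(\sigma)=0.301\,(\sigma+0.03)_+ .
\]

\begin{lemma}\label{lem:block}
In every block of $O\triangle L$, the average contribution of a pair to $W-\bud(L)$ is at most $-\phi(\bar\sigma)+\theta\,\gamma(\bar\sigma)$.
\end{lemma}

\begin{proof}
Put $u=1-D_e$ for a block in $O\setminus L$, and $u=1+D_e$ for a block in $L\setminus O$. Note that $2\sqrt{0.15\,\Gamma}=3/8$. The AM--GM inequality gives, respectively,
\[
0.15\,u(1-y_e)+\frac{\Gamma d_e^2}{1-y_e}\ge\frac38\,d_e\sqrt u,\qquad
0.15\,uy_e+\frac{\Gamma(w_e-w_0)_+^2}{y_e}\ge\frac38\,(w_e-w_0)_+\sqrt u .
\]
Taking $\Lambda=0.08$ gives $H(w_e)\ge0.04\,\sigma_e+0.033$. So a pair contributes at most $\Psi_O$ or $\Psi_L$ evaluated at $\sigma_e$, where
\begin{align*}
\Psi_O&=\sigma-u\,(1.205\,\sigma-0.089)-0.1875\,(1-\sigma)\sqrt u,\\
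\Psi_L&=u\,(1.205\,\sigma+0.061)-1.04\,\sigma-0.033-(0.1875\,\sigma+0.1235)_+\sqrt u .
\end{align*}
Both are concave in $\sigma$ for fixed $u$, and $u$ is constant on the block. We may therefore take $\sigma=\bar\sigma$, and then $D_e=0.36(1-\sigma)+0.28\,\theta$. Both are convex in $u$, so it is enough to treat $\theta=0$ and $\theta=1$. From here on we drop the positive part in $\Psi_L$, which can only increase it.

Write $t=\sigma-0.47$, so that $u=u_0\pm0.36\,t$. Let $m$ be the coefficient of $-\sqrt u$ in $\Psi$. Substitute
\[
\sqrt u=\sqrt{u_0}+\frac{u-u_0}{2\sqrt{u_0}}-\frac{(u-u_0)^2}{2\sqrt{u_0}\,(\sqrt u+\sqrt{u_0})^2}.
\]
The last term contributes at most $0.0648\,m_{\max}\,t^2/\big(\sqrt{u_0}\,(\sqrt{u_{\min}}+\sqrt{u_0})^2\big)$ to $\Psi$. Collecting terms, we obtain
\[
\Psi+0.375\,t^2-0.301\,\theta\,(\sigma+0.03)\le c_0+c_1t+c_2t^2 ,
\]
with the following values.
\[
\begin{array}{c|c|c|c|c|c|c|c|c}
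 &\theta&\text{range of }\sigma&u_0&u_{\min}&m_{\max}&c_0\le&|c_1|\le&c_2\le\\ \hline
\Psi_O&0&[-1,1]&0.8092&0.28&0.375&-0.00566&0.0019&-0.0080\\
\Psi_O&1&[-0.03,1]&0.5292&0.3492&0.193125&-0.00540&0.0013&-0.0025\\
\Psi_L&0&[-1,1]&1.1908&1&0.311&-0.00568&0.0007&-0.0236\\
\Psi_L&1&[-1,1]&1.4708&1.28&0.311&-0.00624&0.0095&-0.0279
\end{array}
\]
In every row $c_0+c_1^2/(4|c_2|)<-0.005$, as required.

The remaining case is $\Psi_O$ with $\theta=1$ and $\sigma\le-0.03$. Here $u=0.36(1+\sigma)\le0.3492$, so $\sqrt u\ge1.69\,u$. This bounds $\Psi_O+0.375\,t^2$ by a convex quadratic in $\sigma$. Its values at $-1$ and $-0.03$ are below $-0.18$ and $-0.006$.
\end{proof}

\subsection{Charging the Cells}

The terms $\theta\gamma(\bar\sigma)$ will be paid for by the blocks outside $O\cup L$. For a triple $(I,I',I'')$ as above, let $s$ and $r$ be the averages of $\sigma$ over $I\times I'$ and $I\times I''$. The block $I'\times I''$ is outside $O\cup L$. By the triangle inequality it has $\bar w\ge(r+s)/2$.

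Put
\[
\kappa=\min\{0.4\,Q,\ 0.32\},
\]
and let the triple place the \emph{load} $\kappa/z_I$ on this block. Only one other triple can load the same block, namely $(J,I'',I')$, and only when $J$ is nonempty. Its opposite is $I$. Let $\Lambda$ be the total load on the block.

\begin{lemma}\label{lem:load}
$\Lambda\le\frac15\min\{0.4,\ 1-Q\}$.
\end{lemma}

\begin{proof}
If $J$ is empty, then $Q=p_I$ and $\Lambda\le0.4\,p_I/z_I$, so Lemma~\ref{lem:beta} gives the claim. Otherwise that lemma gives
\[
\frac{\Lambda}{0.4}\le\frac{p_I}{z_I}\,q_J+\frac{p_J}{z_J}\,q_I\le\frac38(q_I+q_J)-\frac{45}{64}\,q_Iq_J=\frac15-\frac{45}{64}\Big(q_I-\frac8{15}\Big)\Big(q_J-\frac8{15}\Big)\le\frac15 .
\]
This is the claim for $Q\le0.6$. If $Q>0.6$, then $q_I=p_I$ and $q_J=p_J$. The first bound of Lemma~\ref{lem:beta} then gives $\Lambda/0.4\le(p_I+p_J-2Q)/2\le(1-Q)/2$.
\end{proof}

Put $v=\frac{16}{15}\Lambda$. Since $\Lambda\le0.08$, the average of $H$ over the block is at least $\Lambda(\bar w-v)$. So each triple can take the credit
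\begin{equation}\label{eq:credit}
|I'||I''|\cdot\frac\kappa{z_I}\Big(\frac{r+s}2-v\Big),
\end{equation}
and these credits sum to at most $\sum_{e\notin O\cup L}H(w_e)$.

\begin{lemma}\label{lem:cell}
$W\le\bud(L)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:block} and \eqref{eq:theta} to every block of $O\triangle L$. Give each of the block's two cells half of the term $-\phi$, together with its own term $\nu\gamma$. Subtract from each cell the credits \eqref{eq:credit} of its triples. It suffices to show that no cell is left with a positive amount. This is clear if $X$ or $Y$ is empty.

Otherwise write $\pi=\pi_I$, $\bar Q=\bar Q_I$ and $\omega=4\pi(1-\pi)$. The amount left with $I$, divided by $|I|(|X|+|Y|)/2$, is
\[
F=(1-\pi)\,\EE\big[-\phi(s)+2\pi(\bar Q\gamma(s)-\kappa s)\big]+\pi\,\EE\big[-\phi(r)+2(1-\pi)(\bar Q\gamma(r)-\kappa r)\big]+\omega\,\EE[\kappa v].
\]
The two sides play symmetric roles below, so assume that $\pi\ge1/2$. In the first expectation we may replace $\kappa$ by $\kappa'=\EE[\kappa\mid I']$, and in the second by $\kappa''=\EE[\kappa\mid I'']$.

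For $A\ge0$ and real $C$ and $s$, we claim that
\begin{equation}\label{eq:max}
-0.375(s-0.47)^2+A(s+0.03)_+-Cs\le0.5A-0.47C+\frac{(A-C)^2+(C-0.375)_+^2}{1.5}.
\end{equation}
Indeed, the left side is the larger of two quadratics in $s$. Their maxima are $0.5A-0.47C+(A-C)^2/1.5$ and $-0.47C+C^2/1.5$. The second exceeds the first by $A(2C-0.75-A)/1.5$, which is at most $(C-0.375)_+^2/1.5$.

Let $T=0.301\,\bar Q$. Apply \eqref{eq:max} with $(A,C)=2\pi(T,\kappa')$, where $C\le0.64\pi$. Apply it again with $(A,C)=2(1-\pi)(T,\kappa'')$, where $C\le0.32$. We get
\begin{align*}
F\le{}&-0.005+\omega\,\EE[0.5T-0.47\kappa+\kappa v]\\
&+\frac\omega{1.5}\Big((\EE\kappa-T)^2+\pi\Var\kappa'+(1-\pi)\Var\kappa''\Big)+\frac{1-\pi}{1.5}\,(0.64\pi-0.375)^2 .
\end{align*}
By Jensen's inequality, $(\EE\kappa-T)^2\le\EE(\kappa-0.301Q)^2$. Since $I'$ and $I''$ are independent, $\Var\kappa'+\Var\kappa''\le\Var\kappa$. Moreover $Q\in[\frac8{15}p_I,\,p_I]$, so $\kappa$ lies in an interval of length at most $\frac7{15}\cdot0.32$. Hence $\Var\kappa\le0.0056$, and
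\begin{equation}\label{eq:F}
F\le-0.005+\omega\,\EE f(Q)+\frac{(1-\pi)(0.432\,\pi^2-0.48\,\pi+0.140625)}{1.5}.
\end{equation}
Here, using Lemma~\ref{lem:load} to bound $v$,
\[
f(Q)=0.1505\,Q-0.47\,\kappa+\frac{16}{75}\,\kappa\min\{0.4,1-Q\}+\frac{(\kappa-0.301\,Q)^2}{1.5}.
\]

We check that $f\le0.0004$ on $[0,1]$.
\begin{itemize}
\item On $[0,0.6]$ we have $f\le-0.00336\,Q+0.00654\,Q^2$. This is convex, and is at most $0.00035$ at both ends.
\item On $[0.6,0.8]$ we have $f\le0.04784\,Q-0.07879\,Q^2$. This is decreasing there, and is at most $0.00035$ at $0.6$.
\item On $[0.8,1]$ we have $\kappa=0.32$, so $f$ is convex. Also $f(0.8)<0$ and $f(1)<0.00035$.
\end{itemize}
The cubic numerator in \eqref{eq:F} equals $0.0043125$ at $\pi=1/2$ and $0$ at $\pi=1$. Its only local maximum is at $\pi=0.8314\ldots$, where it is below $0.0068$. So the last term of \eqref{eq:F} is below $0.0046$, and $F\le-0.005+0.0004+0.0046=0$.
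\end{proof}

\subsection{Local Search Approximation Results}

Insert Lemma~\ref{lem:cell} into \eqref{eq:loss} and average over $j$. We use \eqref{eq:budget}, the stopping rule with $S\le\OPT$, and $|O\triangle L_j|\le\OPT+\cost(L_j)$. This gives
\[
(1-5\eps)\cdot\frac1N\sum_j\cost(L_j)\le(1+6\eps)\OPT+\Gamma\Delta(O).
\]
Since $\Delta(O)\le\OPT$, we have proved the following.

\begin{lemma}\label{lem:ls}
Some $L_j$ costs at most $(1+O(\eps))\OPT+\frac{15}{64}\Delta(O)$.
\end{lemma}

Our algorithm builds the sparse instance, runs the search, and returns the cheapest of $L_1,\dots,L_N$ and the $k$ inputs of the sparse instance. These costs can be computed in linear time from cluster intersection sizes. By Lemmas~\ref{lem:input} and~\ref{lem:ls}, the cost of the output on the sparse instance is at most
\[
\frac{128}{143}\Big[(1+O(\eps))\OPT+\frac{15}{64}\Delta(O)\Big]+\frac{15}{143}\big[2\,\OPT-2\Delta(O)\big]=\Big(\frac{158}{143}+O(\eps)\Big)\OPT .
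\]
With Lemmas~\ref{lem:sparse} and~\ref{lem:time}, and after rescaling $\eps$, we arrive at the following.

\begin{theorem}\label{thm:full}
For every $k$ and $\eps>0$, consensus clustering with $k$ inputs has a deterministic $(158/143+\eps)$-approximation algorithm that runs in $O_{k,\eps}(|V|)$ time.
\end{theorem}

\section{Sampling Methods for Consensus Clustering}\label{sec:sampling}

We now allow any number of inputs, and draw $R$ of them uniformly with replacement.

\subsection{Sampling Input Clusterings}

\begin{lemma}\label{lem:sampling}
Let $R\ge2$, and let $C$ be an $\alpha$-approximation for the sampled instance. Then
\[
\EE\cost(C)\le\alpha\,\frac{\sqrt R}{\sqrt R-1}\,\OPT .
\]
\end{lemma}

\begin{proof}
Let $O$ be optimal for the full instance. Let $c_e$ and $\hat c_e$ be the fractions of all inputs and of sampled inputs that disagree with $O$ on $e$. Put $\lambda=1/(\sqrt R-1)$ and
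\[
Z_e=(1-2c_e)-(1+\lambda)(1-2\hat c_e).
\]
Then $\EE Z_e=-\lambda(1-2c_e)$ and $\Var Z_e=4(1+\lambda)^2c_e(1-c_e)/R=4\lambda^2c_e(1-c_e)$. So $\EE Z_e^2=\lambda^2$, and
\[
\EE(Z_e)_+=\tfrac12\big(\EE|Z_e|+\EE Z_e\big)\le\lambda c_e .
\]
The guarantee on the sample gives $\sum_{e\in C\triangle O}(1-2\hat c_e)\le(\alpha-1)\sum_e\hat c_e$. Hence
\[
\cost(C)-\OPT=\sum_{e\in C\triangle O}(1-2c_e)\le\sum_e(Z_e)_++(1+\lambda)(\alpha-1)\sum_e\hat c_e .
\]
Taking expectations and using $\sum_ec_e=\OPT$ gives $\EE\cost(C)\le\alpha(1+\lambda)\OPT$.
\end{proof}

\subsection{Sampling Approximation Results}

Since $158/143<1.1049$, we can apply Theorem~\ref{thm:full} to the sample with an absolute constant $\eps$ and obtain the ratio $1.1049$ there. Lemma~\ref{lem:sampling} then gives our main result.

\begin{theorem}\label{thm:main}
For every $R\ge2$, there is an algorithm for consensus clustering that reads only $R$ randomly sampled input clusterings, runs in $O_R(|V|)$ time, and has expected approximation ratio at most
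\[
1.1049\cdot\frac{\sqrt R}{\sqrt R-1}.
\]
In particular, taking $R=2\cdot10^8$ gives an expected $1.105$-approximation in $O(|V|)$ time for any number of inputs.
\end{theorem}

\section{Conclusion}

We have lowered the approximation ratio for consensus clustering to $1.105$, using linear time and a constant number of sampled inputs. We do not claim that this constant is the limit of the method. The search enumerates very large neighborhoods, and we have not implemented it. It would be useful to know how much of the guarantee survives with moves small enough to use in practice.

\end{document}
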